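\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{prop}{Proposition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the boundary regularity and the minimax estimation\\ of $\phi$-projections on linear families}
\author{Claude}
\date{Autonomous unpublished manuscript}

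\begin{document}
\maketitle

\begin{abstract}
The derivative of a $\phi$-projection may blow up when some input probabilities are small. For every linear family containing a strictly positive probability vector, every power divergence and every point of the closed simplex, we determine the optimal H\"older exponent $\gamma\in[0,1]$ of the projection around that point. Unless the projection is locally constant, the local minimax risk for estimating it from $n$ independent observations is then of exact order $n^{-\min(\gamma,1/2)}$, and a smoothed plug-in estimator attains it. Wherever locally uniform consistency is possible, the risk is $O(n^{-1/2})$ for the likelihood, Neyman and Pearson divergences, and of order $n^{-1/2}$ or $n^{-1/3}$ for the Hellinger divergence. For $I$-projections, the rate over a contamination neighborhood of the family can be read off the edges of the polytope. It is $n^{-1/\max(2,\gcd(r,s))}$ for $r\times s$ arrays with uniform margins, and $n^{-\gamma_d}$ with $\gamma_d=d^{-(1/2+o(1))d}$ for $d\ge3$ binary variables with uniform margins. The plug-in $I$-projection is also optimal up to a constant, in a two-point sense, at every strictly positive input and every sample size.
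\end{abstract}

\section{Introduction}

Given a probability vector $q$ and a set $\Mc$ of probability vectors, a $\phi$-projection of $q$ on $\Mc$ is an element of $\Mc$ whose $\phi$-divergence relative to $q$ is minimal. For the Kullback--Leibler divergence, it is the $I$-projection of \cite{Csi75}. In many applications, $\Mc$ is a linear family, that is, it is defined by linear equalities. Examples are the adjustment of contingency tables to given margins \citep{IreKul68}, exponential tilting, and the discrete copulas of \cite{Gee20}.

This work asks how accurately the projection $\Sc^*(q)$ can be estimated from a sample of size $n$ from $q$, when $q$ need not belong to $\Mc$. Extending results of \cite{JimPinAlbMor11} and \cite{KojMar24}, \cite{GeeKojMar24} showed that, for linear families and a large class of divergences, $\Sc^*$ is continuously differentiable at every strictly positive $q$. The plug-in estimator is therefore $\sqrt n$-consistent at each such $q$. This conclusion need not hold uniformly. Consider an $r\times r$ array with fixed positive entries on its diagonal and superdiagonal, an entry $\tau$ in its lower left corner, and negligible entries elsewhere. Its $I$-projection on the arrays with uniform margins puts a mass of order $\tau^{1/r}$ off the diagonal. A sample of size $n$ cannot reliably distinguish $\tau=1/n$ from $\tau\approx0$, so an error of order $n^{-1/r}$ is unavoidable.

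The difficulty of the problem is thus decided at the boundary of the simplex. Continuity results allowing for null components were obtained by \cite{Sin72} for matrix scaling and by \cite{GieRef17} for $\phi$-projections, and \cite{GreSpi17} studied empty cells in constrained multinomial likelihood. Quantitative estimates are available along particular paths. They concern the entropic penalization of linear programs \citep{ComSan94,Wee18} and the square-root behavior of central paths in the absence of strict complementarity \citep{MonTsu96}. Stability estimates for matrix scaling, motivated by large random matrices, were recently obtained by \cite{DuaLyuPow26}. To our knowledge, neither the optimal modulus of continuity at the boundary nor the minimax rate of estimation has been determined.

We determine both, for all linear families containing a strictly positive vector, all power divergences and all points of the closed simplex. The answer depends strongly on the divergence. Wherever uniform consistency is possible, the likelihood, Neyman and Pearson projections can be estimated at the rate $n^{-1/2}$. The Hellinger projection has points of cube-root rate on every bivariate Fr\'echet class but one. For the $I$-projection, the exponent depends on the arithmetic of the constraints and can be arbitrarily small. For instance, over a contamination neighborhood of the arrays with uniform margins, the minimax rate for a discrete copula is $n^{-1/10}$ on a $10\times10$ table and $n^{-1/2}$ on a $10\times11$ table. Beyond power divergences, we characterize the superlinear functions $\phi$ for which the rate $n^{-1/2}$ holds over all contamination neighborhoods of all linear families. The family $\Mc$ is fixed throughout, and our constants depend on it.

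The proofs use the conformal decomposition of \cite{Roc69}. Its use in sensitivity analysis is classical for network flows \citep{GraVei85} and is related to the boundedness of weighted projections \citep{Ste89}. We derive from it matching upper and lower estimates of the effect of one cell on the projection. These are then evaluated by describing the possible orders of magnitude of the elements of $\Mc$, as is done in tropical geometry \citep{ArdKliWil06}.

Section~\ref{sec:prelim} collects the facts needed about linear families and power divergences. Section~\ref{sec:reg} defines the exponent and states the regularity theorem. Section~\ref{sec:app} gives the statistical consequences and computes the rates for a moment constraint and for Fr\'echet classes. Proofs are in the appendices.

\section{Preliminaries on linear families and $\phi$-projections}
\label{sec:prelim}

\subsection{Notation}

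The indices $1,\dots,m$ are called cells. We write $\Delta$ for the set of probability vectors in $\R^m$ and $\Delta_+$ for the strictly positive ones. Products, powers, logarithms and inequalities of vectors are componentwise. The $\ell_1$ norm is denoted by $\|\cdot\|$, the indicator vector of a set $H$ of cells by $\1_H$, and the vector of ones by $\1$. For $g\in\R^m$, we set $\supp(g)=\{i:g_i\ne0\}$ and $g(H)=\sum_{i\in H}g_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constant factors.

\subsection{Linear families and their circuits}

The following condition is in force throughout.

\begin{cond}[Linear family]
\label{cond:M}
We have $\Mc=(\bar p+L)\cap[0,\infty)^m$, where $\bar p\in\Delta_+$ and $L\ne\{0\}$ is a linear subspace of $\R^m$ orthogonal to $\1$.
\end{cond}

Let $W=L^\perp$, so that $\1\in W$. A set of cells is an \emph{$\Mc$-support} if it is the support of an element of $\Mc$. The nonempty faces of the polytope $\Mc$ are the sets $\Mc_H=\{p\in\Mc:\supp(p)\subset H\}$, where $H$ is an $\Mc$-support.

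A \emph{circuit} is a vector $g\in L$ with $\|g\|=1$ whose support is minimal among those of the nonzero vectors of $L$. There are finitely many circuits, so their nonzero components are bounded away from zero. The next result is due to \cite{Roc69}.

\begin{lem}[Conformal decomposition]
Every nonzero $d\in L$ is a sum of at most $m$ terms $\lambda g$, where $\lambda>0$ and $g$ is a circuit such that $g_id_i>0$ for all $i\in\supp(g)$.
\end{lem}

We call these the \emph{conformal terms} of $d$. Each satisfies $\lambda|g_i|\le|d_i|$ for all $i$, and at least one satisfies $\lambda\ge\|d\|/m$. If $p,p'\in\Mc$ and $\lambda g$ is a conformal term of $p'-p$, then $p+\lambda g$ and $p'-\lambda g$ belong to $\Mc$.

The orders of magnitude of the elements of $\Mc$ are described by the set
\[
\Vc=\bigl\{v\in[0,\infty)^m:\ \{i:v_i\le\ell\}\text{ is an $\Mc$-support for every }\ell\ge0\bigr\}.
\]
The following lemma is proven in Appendix~\ref{proofs:prelim}.

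\begin{lem}[Orders of magnitude]
\label{lem:orders}
\leavevmode
\begin{enumerate}[(i)]
\item The set $\Vc$ is a finite union of polyhedral cones.
\item There is a constant $C$ such that, for every $p\in\Mc\cap\Delta_+$, some $v\in\Vc$ satisfies $\|v+\log p\|\le C$.
\item For every $v\in\Vc$, there are $p^\epsilon\in\Mc$, $\epsilon\in(0,1)$, such that $p^\epsilon\asymp\epsilon^v$.
\end{enumerate}
\end{lem}

\subsection{Power divergences}

Let $\phi$ be strictly convex and continuously differentiable on $(0,\infty)$. We define $\phi(0)$ and $\phi'(0)$ as possibly infinite limits. For $t\in(0,\infty)^m$, the $\phi$-projection $\Sc^*(t)$ is the unique minimizer over $p\in\Mc$ of
\[
D_\phi(p\mid t)=\sum_{i=1}^m t_i\,\phi(p_i/t_i).
\]
Adding an affine function to $\phi$ leaves $\Sc^*$ unchanged. If $\phi'(0)=-\infty$, then $\Sc^*(t)$ is strictly positive, since otherwise a small step towards $\bar p$ would decrease the divergence.

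Except in Lemma~\ref{lem:mono} and Section~\ref{sec:general}, $\phi$ defines a power divergence \citep{ReaCre88} of index $\beta\in\R$:
\[
\phi(x)=\frac{x^\beta}{\beta(\beta-1)}\quad(\beta\ne0,1),\qquad \phi(x)=x\log x\quad(\beta=1),\qquad \phi(x)=-\log x\quad(\beta=0).
\]
The values $\beta=2,1,1/2,0,-1$ give the Pearson, Kullback--Leibler, Hellinger, likelihood and Neyman divergences. For all $\beta$, multiplying $t$ by a positive scalar leaves $\Sc^*(t)$ unchanged. For $\beta\le1$, $\Sc^*(t)$ is the unique $p\in\Mc\cap\Delta_+$ such that $\phi'(p/t)\in W$, that is, such that
\begin{equation}
\label{eq:foc}
\log(p/t)\in W\quad(\beta=1),\qquad (t/p)^{1-\beta}\in W\quad(\beta<1).
\end{equation}
In that case, $\Sc^*$ is continuously differentiable on $(0,\infty)^m$ by the implicit function theorem \citep[Sections~3.3 and~3.4]{GeeKojMar24}.

\section{On the regularity of $\phi$-projections up to the boundary}
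\label{sec:reg}

\subsection{Framework}

Fix $q_0\in\Delta$ and let $Z=\{j:q_{0,j}=0\}$. We study $\Sc^*$ on the sets
\[
\Nc_\delta(q_0)=\{q\in\Delta_+:\|q-q_0\|<\delta\},\qquad\delta>0.
\]
Only strictly positive vectors are projected, so no assumption on the projection of $q_0$ itself is needed. For $\beta\ge1$, the following condition turns out to decide whether $\Sc^*$ has a limit at $q_0$.

\begin{cond}[Least element]
\label{cond:least}
Some element of $\Mc$ minimizes all the coordinates $p_j$, $j\in Z$, over $\Mc$ simultaneously.
\end{cond}

We say that $q_0$ is \emph{feasible} if $\supp(q_0)$ contains an $\Mc$-support. This means that $q_0$ has an $I$-projection with finite divergence, and it implies Condition~\ref{cond:least}.

\subsection{The exponent}

We define a number $\gamma_\beta(q_0)\in[0,1]$ separately in the three ranges of $\beta$.

\begin{defn}[The case $\beta>1$]
We set $\gamma_\beta(q_0)=1$ if Condition~\ref{cond:least} holds, and $\gamma_\beta(q_0)=0$ otherwise.
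\end{defn}

\begin{defn}[The case $\beta=1$]
\label{def:KL}
A quadruple $(u,v,g,j)$ is admissible if $g$ is a circuit, $j\in\supp(g)$, $u_j=1$ and
\begin{equation}
\label{eq:adm}
u\in[0,\infty)^m,\qquad \supp(u)\subset Z,\qquad v\in\Vc,\qquad u-v\in W.
\end{equation}
Its value is $\max_{i\in\supp(g)}v_i$. The exponent $\gamma_1(q_0)$ is the minimum of $1$ and of the values of all admissible quadruples.
\end{defn}

Here, $u$ and $v$ stand for the orders of magnitude of an input and of its projection. By Lemma~\ref{lem:orders}~(i), the minimum is attained and can be computed from finitely many linear programs. Closed forms are given in Section~\ref{sec:KL}.

\begin{defn}[The case $\beta<1$]
\label{def:sub}
Let $a=1-\beta$. A primal-dual pair consists of $p^0\in\Mc$ and $y^0\in W\cap[0,\infty)^m$ such that $p^0(y^0)^{1/a}=q_0$. For such a pair, let $N=\{i:y^0_i=0\}$. The exponent $\gamma_\beta(q_0)$ is given by the first of the following cases that applies:
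\begin{enumerate}[(a)]
\item $\gamma_\beta(q_0)=0$ if, for some pair, $N$ contains the support of a circuit;
\item $\gamma_\beta(q_0)=a/(1+a)$ if, for some pair, there are an $\Mc$-support $H\supset\supp(p^0)$ and a circuit whose support is contained in $H\cup N$ but not in $H$;
\item $\gamma_\beta(q_0)=\min(a,1)$ if, for some pair, $N$ meets the support of a circuit;
\item $\gamma_\beta(q_0)=1$ otherwise.
\end{enumerate}
\end{defn}

Primal-dual pairs are the solutions of the Karush--Kuhn--Tucker conditions at $q_0$. In case (b), some cell has $p^0_j=y^0_j=0$, so that strict complementarity fails.

\subsection{The optimal modulus of continuity}

Our first main result, like the other results of this section, is proven in Appendix~\ref{proofs:reg}.

\begin{thm}[Regularity of $\Sc^*$ around $q_0$]
\label{thm:reg}
Let $\beta\in\R$, $q_0\in\Delta$ and $\gamma=\gamma_\beta(q_0)$.
\begin{enumerate}[(i)]
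\item If $\gamma>0$, there are $\delta,C>0$ such that
\[
\|\Sc^*(q)-\Sc^*(q')\|\le C\sum_{j=1}^m\bigl|q_j^\gamma-(q_j')^\gamma\bigr|,\qquad q,q'\in\Nc_\delta(q_0).
\]
\item If $\gamma<1$, then for every $\delta>0$ there is $c>0$ with the following property. For all sufficiently small $\epsilon>0$, some $q,q'\in\Nc_\delta(q_0)$ satisfy $\|q-q'\|\le\epsilon$ and $\|\Sc^*(q)-\Sc^*(q')\|\ge c\,\epsilon^\gamma$.
\end{enumerate}
\end{thm}

Thus $\gamma$ is the best H\"older exponent in $[0,1]$ of $\Sc^*$ around $q_0$. Part~(i) says more, namely that $\Sc^*$ is a Lipschitz function of $q^\gamma$. This matters statistically, as H\"older continuity alone would only give the rate $n^{-\gamma/2}$.

The proof rests on two lemmas describing the effect of a single cell. The first one replaces the matrix inverse in the Jacobian of \cite{GeeKojMar24} by a bottleneck problem over circuits.

\begin{lem}[Effect of one cell]
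\label{lem:cell}
Let $\beta\le1$, $t\in(0,\infty)^m$, $p=\Sc^*(t)$ and $y=(t/p)^{1-\beta}$. For a cell $j$, let
\[
B_j(t)=\max_{g}\ \min_{i\in\supp(g)}\frac{p_iy_j}{y_i},
\]
where $g$ ranges over the circuits with $g_j\ne0$, and $B_j(t)=0$ if there is none. The following hold, with constants depending only on $\Mc$ and $\beta$.
\begin{enumerate}[(i)]
\item $\|t_j\,\partial\Sc^*(t)/\partial t_j\|\lesssim B_j(t)$.
\item If $t'$ is obtained from $t$ by multiplying $t_j$ by $1+h$, with $h\in(0,1]$, then every circuit $g$ with $g_j\ne0$ satisfies
\[
\|\Sc^*(t')-\Sc^*(t)\|\gtrsim h\min_{i\in\supp(g)}p_i\min(1,y_j/y_i).
\]
\item If $\beta=1$, then $\|\log\Sc^*(t')-\log\Sc^*(t)\|\lesssim\|\log t'-\log t\|$ for all $t'\in(0,\infty)^m$.
\end{enumerate}
\end{lem}

The second lemma does not require $\Sc^*$ to be differentiable.

\begin{lem}[Increasing one cell]
\label{lem:mono}
Let $\phi$ be any strictly convex, continuously differentiable function on $(0,\infty)$. Let $t,t'\in(0,\infty)^m$ differ only at the cell $j$, with $t_j<t'_j$, and let $p,p'$ be their projections. If $p\ne p'$, then $p'_j>p_j$ and
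\[
\|p'-p\|\le C\,\frac{p'_j}{t'_j}\,(t'_j-t_j),
\]
where $C$ depends only on $\Mc$.
\end{lem}

\subsection{The case of $I$-projections}
\label{sec:KL}

Under Condition~\ref{cond:least}, the simultaneous minimizers form a face $\Mc_T$ of $\Mc$, where $T$ is an $\Mc$-support. If $q_0$ is feasible, $T$ is the largest $\Mc$-support contained in $\supp(q_0)$, which is the support of the $I$-projection of $q_0$ \citep{Csi75}. Consider the pointed polyhedral cone
\[
K_T=\{d|_{T^c}:\ d\in L,\ d\ge0\text{ on }T^c\}.
\]
For each extreme ray of $K_T$, choose $e\in L$ whose restriction to $T^c$ generates it, and let $\Ec_T$ be the set of these vectors. Finally, let
\begin{equation}
\label{eq:edge}
\gamma(\Mc)=\min\ \frac{p'_j}{\sum_{i:\,p_i=0}p'_i},
\end{equation}
where the minimum is over adjacent vertices $p,p'$ of $\Mc$ and cells $j$ such that $p_j=0<p'_j$.

\begin{prop}[Exponent of $I$-projections]
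\label{prop:KL}
\leavevmode
\begin{enumerate}[(i)]
\item We have $\gamma_1(q_0)>0$ if and only if Condition~\ref{cond:least} holds.
\item Under that condition,
\[
\gamma_1(q_0)\ge\min\Bigl(\{1\}\cup\bigl\{e_j/e(T^c):\ e\in\Ec_T,\ j\in Z,\ e_j>0\bigr\}\Bigr).
\]
Equality holds if $T^c\subset Z$, and in particular if $q_0\in\Mc$.
\item The minimum of $\gamma_1(q_0)$ over feasible $q_0$ is $\gamma(\Mc)$. It is attained at a vertex of $\Mc$.
\end{enumerate}
\end{prop}

\section{Applications to minimum $\phi$-divergence estimators}
\label{sec:app}

\subsection{Minimax rates}

Suppose that $n$ independent observations from $q\in\Delta_+$ are available, with cell counts $X_1,\dots,X_m$. For $\Qc\subset\Delta_+$, the minimax risk is
\[
R_n(\Qc)=\inf_{\hat p}\ \sup_{q\in\Qc}\ \E_q\|\hat p-\Sc^*(q)\|,
\]
where the infimum is over all estimators. The \emph{smoothed plug-in estimator} is $\Sc^*(q_n)$, where $q_{n,j}=(X_j+1)/(n+m)$. The results of this section are proven in Appendix~\ref{proofs:app}.

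\begin{thm}[Local minimax rate]
\label{thm:minimax}
Let $\beta\in\R$ and $q_0\in\Delta$. Assume that $\Sc^*$ is not constant on any $\Nc_\delta(q_0)$, which is automatic if $\beta\le1$. Then, for every sufficiently small fixed $\delta>0$,
\[
R_n(\Nc_\delta(q_0))\asymp n^{-\min(\gamma_\beta(q_0),\,1/2)}\qquad\text{as }n\to\infty,
\]
and the smoothed plug-in estimator attains this rate.
\end{thm}

In particular, a uniformly consistent estimator exists around $q_0$ if and only if $\gamma_\beta(q_0)>0$. Table~\ref{tab:rates} lists the rates that can then occur.

\begin{table}[ht]
\centering
\caption{Local minimax rates when $\gamma_\beta(q_0)>0$ and $\Sc^*$ is not locally constant.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Index & Examples & Possible rates\\
\hline
$\beta\le0$ & Likelihood, Neyman & $n^{-1/2}$\\
$0<\beta\le1/2$ & Hellinger & $n^{-1/2}$, \ $n^{-(1-\beta)/(2-\beta)}$\\
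$1/2<\beta<1$ & & $n^{-1/2}$, \ $n^{-(1-\beta)}$, \ $n^{-(1-\beta)/(2-\beta)}$\\
$\beta=1$ & Kullback--Leibler & $n^{-\gamma}$ for any $\gamma\in(0,1/2]$, depending on $\Mc$\\
$\beta>1$ & Pearson & $n^{-1/2}$\\
\hline\hline
\end{tabular}
\end{table}

For a global statement, consider the contamination neighborhoods
\[
\Qc_\varepsilon=\{q\in\Delta_+:\ q\ge(1-\varepsilon)p\text{ for some }p\in\Mc\},\qquad\varepsilon\in(0,1).
\]
The union of their closures is the set of feasible vectors.

\begin{cor}[Global rate for $I$-projections]
\label{cor:global}
Let $\beta=1$. For every $\varepsilon\in(0,1)$, we have $R_n(\Qc_\varepsilon)\asymp n^{-\min(\gamma(\Mc),\,1/2)}$.
\end{cor}

When $q$ is known to belong to $\Mc$, we have $\Sc^*(q)=q$ and the rate is $n^{-1/2}$. If $\gamma(\Mc)<1/2$, allowing any fixed amount of misspecification therefore changes the rate.

\subsection{Optimality of the $I$-projection estimator at every input}

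A minimax estimator could still be needlessly inaccurate at most inputs. For $I$-projections, this does not happen: the smoothed plug-in estimator matches a two-point benchmark of the kind introduced by \cite{DonLiu91} and \cite{CaiLow15}. The result is nonasymptotic and holds on all of $\Delta_+$.

\begin{thm}[Two-point optimality]
\label{thm:instance}
Let $\beta=1$. There is a constant $C$, depending only on $\Mc$, with the following property. For every $n\ge1$ and $q\in\Delta_+$, there is $q'\in\Delta_+$ such that $\KL(q,q')=\sum_iq_i\log(q_i/q_i')\le(m+3)/n$ and
\[
\E_q\|\Sc^*(q_n)-\Sc^*(q)\|\le C\,R_n(\{q,q'\}).
\]
\end{thm}

\subsection{Other superlinear divergences}
\label{sec:general}

The slow rates of $I$-projections come from the balance between the growth of $\phi'$ at infinity and its decay at zero. The next result gives the exact criterion.

\begin{prop}[Divergences with a uniform parametric rate]
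\label{prop:general}
Let $\phi$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\phi'(1)=0$ and $\phi'(x)\to\infty$ as $x\to\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $\Mc$ satisfying Condition~\ref{cond:M} and every $\varepsilon\in(0,1)$, $R_n(\Qc_\varepsilon)=O(n^{-1/2})$.
\item For every $\rho>0$, there is $K>0$ such that $\phi'(Kx)\ge-\rho\,\phi'(1/x)$ for all $x\ge1$.
\end{enumerate}
\end{prop}

\begin{remark}
Statement (ii) holds whenever $\phi'(0)$ is finite. It fails for the Kullback--Leibler divergence. For its symmetrized version, $\phi(x)=(x-1)\log x$, the three-cell example in the proof even gives $R_n(\Qc_{1/2})\gtrsim1/\log n$.
\end{remark}

\subsection{Examples}

\subsubsection{$\phi$-projection on the probability vectors with a given mean}

Let $x_1<\dots<x_m$ with $m\ge3$, let $\bar x\in(x_1,x_m)$, and let $\Mc=\{p\in\Delta:\sum_ip_ix_i=\bar x\}$. The $I$-projection is then an exponential tilting. An edge of $\Mc$ involves at most three cells, so the ratio in~\eqref{eq:edge} equals $1$ whenever the vertex $p$ charges two cells. Hence $\gamma(\Mc)=1$ if $\bar x$ is not one of the $x_i$.

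If $\bar x=x_k$, the point mass at $x_k$ is also a vertex. It is adjacent to all the two-point vertices, and
\[
\gamma(\Mc)=\min_{i<k<l}\frac{\min(x_k-x_i,\ x_l-x_k)}{x_l-x_i}.
\]
Every value in $(0,1/2]$ thus occurs, already for $m=3$. On $\{0,\dots,m-1\}$ with an integer mean $\bar x$, Corollary~\ref{cor:global} gives the rate $n^{-1/(1+\max(\bar x,\,m-1-\bar x))}$.

\subsubsection{$\phi$-projection on a bivariate Fr\'echet class}

Let $\Mc$ be the set of $r\times s$ probability arrays with strictly positive margins $\mu$ and $\nu$, where $r,s\ge2$. We regard a set of cells as a bipartite graph on the rows and the columns.

\begin{prop}[Bivariate Fr\'echet classes]
\label{prop:Frechet}
\leavevmode
\begin{enumerate}[(i)]
\item If $q_0$ is feasible and the support of its $I$-projection has $\kappa$ connected components, then $\gamma_1(q_0)=1/\kappa$.
\item If both margins are uniform, then $\gamma(\Mc)=1/\gcd(r,s)$. Hence, for $\beta=1$ and $\varepsilon\in(0,1)$,
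\[
R_n(\Qc_\varepsilon)\asymp n^{-1/\max(2,\,\gcd(r,s))}.
\]
\item Let $\beta<1$. Unless $\mu=\nu=(1/2,1/2)$, there is $q_0$ with exactly one null entry such that $\gamma_\beta(q_0)=(1-\beta)/(2-\beta)$.
\end{enumerate}
\end{prop}

Part (ii) concerns the copula probability mass function of \cite{Gee20} and \cite{KojMar24}. Part (iii) shows that one rare cell can reduce the rate for the Hellinger projection to $n^{-1/3}$.

\subsubsection{$\phi$-projection on a Fr\'echet class of binary vectors}

In higher dimensions, the exponent can be far smaller than the reciprocal of the number of cells.

\begin{prop}[Binary variables]
\label{prop:binary}
Let $\Mc^{(d)}$ be the set of distributions on $\{0,1\}^d$ with uniform univariate margins, where $d\ge3$, and let $\gamma_d=\gamma(\Mc^{(d)})$. Then $\gamma_d\le1/d$, so that $R_n(\Qc_\varepsilon)\asymp n^{-\gamma_d}$ for $\beta=1$ and $\varepsilon\in(0,1)$. Moreover, $\gamma_d=d^{-(1/2+o(1))d}$ as $d\to\infty$.
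\end{prop}

\appendix

\section{Proofs of the results of Section~\ref{sec:prelim}}
\label{proofs:prelim}

\begin{proof}[\bf Proof of Lemma~\ref{lem:orders}]
(i) The set of all cells is an $\Mc$-support. Hence $\Vc$ is the union, over the chains $H_1\subset\dots\subset H_k$ of $\Mc$-supports, of the cones generated by $\1_{H_1^c},\dots,\1_{H_k^c}$.

(ii) Write $p=\sum_k\lambda_kp^k$, where the $p^k$ are distinct vertices of $\Mc$ and the weights are positive with sum one. The largest weight $\lambda_{\max}$ is at least the reciprocal of the number of vertices. Let $v_i=\min\{\log(\lambda_{\max}/\lambda_k):p^k_i>0\}$. Then $p_i\asymp e^{-v_i}$, with constants depending only on $\Mc$. For $\ell\ge0$, the set $\{v\le\ell\}$ is a nonempty union of supports of vertices, and hence an $\Mc$-support.

(iii) For each value $\ell$ taken by $v$, choose $p^{(\ell)}\in\Mc$ with support $\{v\le\ell\}$. One of these values is $0$. It therefore suffices to take $p^\epsilon=\sum_\ell\epsilon^\ell p^{(\ell)}/\sum_\ell\epsilon^\ell$.
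\end{proof}

\section{Proofs of the results of Section~\ref{sec:reg}}
\label{proofs:reg}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cell}]
Write $x=p/t$, so that $y_i=x_i\phi''(x_i)$. In (ii) and (iii), write $p'=\Sc^*(t')$ and $x'=p'/t'$.

(i) The vector $d=t_j\,\partial\Sc^*(t)/\partial t_j$ belongs to $L$. Differentiating $\langle g,\phi'(\Sc^*(t)/t)\rangle=0$ with respect to $\log t_j$ gives
\[
\sum_ig_id_i\,\frac{y_i}{p_i}=g_jy_j,\qquad g\in L.
\]
If $d\ne0$, apply this to a conformal term $\lambda g$ of $d$ with $\lambda\ge\|d\|/m$. The $i$th summand is at least $\lambda g_i^2y_i/p_i$. Thus $g_j>0$, and $\lambda\lesssim p_iy_j/y_i$ for all $i\in\supp(g)$. It follows that $\|d\|\lesssim B_j(t)$.

(ii) Define $\eta$ by $\|p'-p\|=\eta h\min_{i\in\supp(g)}p_i\min(1,y_j/y_i)$. We must bound $\eta$ from below, and may assume that $\eta\le1/4$. We have
\[
\phi'(x_i')-\phi'(x_i)=y_i\int_1^{x_i'/x_i}z^{\beta-2}\,dz .
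\]
For $i\in\supp(g)\setminus\{j\}$, $|x_i'/x_i-1|\le\eta h\min(1,y_j/y_i)$, and so $|\phi'(x'_i)-\phi'(x_i)|\lesssim\eta hy_j$. At the cell $j$, $x_j'/x_j\le(1+h/4)/(1+h)\le1-3h/8$, and so $\phi'(x_j)-\phi'(x'_j)\ge3hy_j/8$. Since $\langle g,\phi'(x')-\phi'(x)\rangle=0$, we obtain $\eta\gtrsim1$.

(iii) If $p_i'\ne p_i$, some conformal term $\lambda g$ of $p'-p$ has $g_i\ne0$. By conformity and~\eqref{eq:foc},
\[
|g_i|\,|\log(p_i'/p_i)|\le\langle g,\log(p'/p)\rangle=\langle g,\log(t'/t)\rangle\le\|\log t'-\log t\|.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mono}]
Let $x=p/t$ and $x'=p'/t'$. The vectors $\phi'(x)$ and $\phi'(x')$ are finite, because projections are strictly positive when $\phi'(0)=-\infty$. Take a conformal term $\lambda g$ of $p'-p$ with $\lambda\ge\|p'-p\|/m$. Since $p+\lambda g$ and $p'-\lambda g$ belong to $\Mc$, optimality gives $\langle g,\phi'(x)\rangle\ge0\ge\langle g,\phi'(x')\rangle$. Hence
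\[
\sum_ig_i\{\phi'(x'_i)-\phi'(x_i)\}\le0 .
\]
The summands with $i\in\supp(g)\setminus\{j\}$ are strictly positive, and there is at least one since $g\perp\1$. The $j$th summand is therefore strictly negative. If $g_j<0$, then $p_j'<p_j$ and $x'_j<x_j$, and that summand would be positive. Thus $g_j>0$ and $x'_j<x_j$, so that
\[
0<\lambda g_j\le p'_j-p_j=x'_jt'_j-x_jt_j\le x'_j(t'_j-t_j).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reg}]
By a \emph{box} we mean a set $\{t\in(0,\infty)^m:\max_i|t_i-q_{0,i}|<\delta\}$, where $\delta<1$ is small enough for the $t_i$, $i\notin Z$, to be bounded away from zero. Two points of a box can be joined within it by changing one coordinate at a time.

\medskip\noindent\emph{Step 1: reductions for $\beta\le1$.} By Lemma~\ref{lem:cell}~(i) and integration along each coordinate, part (i) follows if, on some box,
\begin{equation}
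\label{eq:upper}
B_j(t)\lesssim t_j^\gamma\qquad\text{for all }j.
\end{equation}
For part (ii), we may assume that $\delta\le1$. It suffices to find a circuit $g$, a cell $j\in\supp(g)$ and, for all small $\epsilon$, a vector $t\in(0,\infty)^m$ with $\|t-q_0\|\le\delta/4$ such that
\begin{equation}
\label{eq:lower}
t_j\lesssim\epsilon\qquad\text{and}\qquad\min_{i\in\supp(g)}p_i\min(1,y_j/y_i)\gtrsim\epsilon^\gamma .
\end{equation}
Indeed, let $t'$ be obtained by doubling $t_j$. For small $\epsilon$, the vectors $q=t/\|t\|$ and $q'=t'/\|t'\|$ belong to $\Nc_\delta(q_0)$ and satisfy $\|q-q'\|\lesssim\epsilon$. By Lemma~\ref{lem:cell}~(ii), $\|\Sc^*(q)-\Sc^*(q')\|\gtrsim\epsilon^\gamma$. It remains to rescale $\epsilon$ by a constant.

\medskip\noindent\emph{Step 2: the upper bound for $\beta<1$.} By~\eqref{eq:foc}, $y\in W$ and $t=p\,y^{1/a}$. We first check that $y$ is bounded on a box. As $y\in W$, we have $\langle y,p\rangle=\langle y,\bar p\rangle\gtrsim\|y\|$. Some cell thus has $y_ip_i\gtrsim\|y\|$, which forces $p_i\gtrsim1$ and $y_i\gtrsim\|y\|$. Since $t_i\le2$, $y$ is bounded.

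Suppose that~\eqref{eq:upper} fails on every box. There are then a cell $j$, a circuit $g$ with $g_j\ne0$ and a sequence of vectors $t\to q_0$ along which $g$ attains the maximum defining $B_j(t)$ and $B_j(t)/t_j^\gamma\to\infty$. After extraction, $(p,y)$ converges to a primal-dual pair $(p^0,y^0)$. Let $N$ be the zero set of $y^0$.

If $j\notin N$, then $B_j(t)\le p_j\lesssim t_j$, a contradiction. Hence $j\in N$, and we are not in case (d) of Definition~\ref{def:sub}. Since $\gamma>0$, we are not in case (a) either, so $I=\supp(g)\setminus N$ is nonempty. Therefore
\[
B_j(t)\le p_j\qquad\text{and}\qquad B_j(t)\lesssim y_j\min_{i\in I}p_i .
\]
These bounds imply $B_j(t)\lesssim p_j^{a/(1+a)}y_j^{1/(1+a)}=t_j^{a/(1+a)}$, which is a contradiction in case (b).

There remains case (c), in which $\gamma=\min(a,1)$. As $p$ and $y$ are bounded, $p_jy_j\lesssim t_j^\gamma$. The second bound above then forces $p_i/p_j\to\infty$ for all $i\in I$. In particular $p_j\to0$, so the same holds for all $i\in\supp(p^0)$. Let $v$ be associated with $p$ by Lemma~\ref{lem:orders}~(ii). Far enough along the sequence, $H=\{i:v_i<v_j\}$ contains $I\cup\supp(p^0)$. It is an $\Mc$-support and does not contain $j$. So case (b) applies, which is a contradiction.

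\medskip\noindent\emph{Step 3: the lower bound for $\beta<1$.} Take the pair $(p^0,y^0)$ and the circuit $g$ provided by the relevant case of Definition~\ref{def:sub}. In cases (a) and (c), let $p^1=\bar p$ and choose $j\in\supp(g)\cap N$. In case (b), let $p^1\in\Mc$ have support $H$ and choose $j\in\supp(g)\setminus H$, so that again $j\in N$. For a small fixed $\eta>0$ and $\lambda\to0$, set
\[
p=(1-\lambda)\{(1-\eta)p^0+\eta p^1\}+\lambda\bar p,\qquad y=y^0+\lambda\1,\qquad t=p\,y^{1/a}.
\]
Then $\Sc^*(t)=p$ by~\eqref{eq:foc}, $\|t-q_0\|\le\delta/4$ for small $\eta$ and $\lambda$, and $y_j=\lambda=\min_iy_i$.

In case (a), $t_j\asymp\lambda^{1/a}$, and $p_iy_j/y_i=p_i\gtrsim1$ on $\supp(g)$. In case (c), $t_j\asymp\lambda^{1/a}$ and $p_iy_j/y_i\gtrsim\lambda$; here $\gamma=a$ because $\gamma<1$. In both cases, \eqref{eq:lower} holds with $\epsilon=\lambda^{1/a}$.

In case (b), $t_j\asymp\lambda^{1+1/a}$. A cell $i\in H$ has $p_i\gtrsim1$, while a cell $i\in N$ has $p_i\gtrsim\lambda$ and $y_i=y_j$. Hence $p_iy_j/y_i\gtrsim\lambda$ on $\supp(g)$, and~\eqref{eq:lower} holds with $\epsilon=\lambda^{1+1/a}$.

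\medskip\noindent\emph{Step 4: the upper bound for $\beta=1$.} Now $y=\1$. Let $t$ belong to a box, and let $\tilde v\in\Vc$ be within a bounded distance of $-\log p$. Consider the system~\eqref{eq:adm}, with $\Vc$ replaced by one of its finitely many polyhedral cones that contains $\tilde v$. This is a consistent finite system of linear equalities and inequalities. By~\eqref{eq:foc} and the definition of a box, the pair $(-\log t,\tilde v)$ violates each of them by at most a constant.

The error bound of \cite{Hof52} states that the distance to the solution set of such a system is at most a constant times the largest violation. It yields a solution $(u,v)$ within a bounded distance of $(-\log t,-\log p)$. By Definition~\ref{def:KL} and homogeneity, $\max_{i\in\supp(g)}v_i\ge\gamma u_j$ for every circuit $g$ and every $j\in\supp(g)$. Thus $\min_{i\in\supp(g)}p_i\lesssim t_j^\gamma$, which is~\eqref{eq:upper}.

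\medskip\noindent\emph{Step 5: the lower bound for $\beta=1$.} Let $(u,v,g,j)$ be admissible with value $\gamma$, and let $p^\epsilon\asymp\epsilon^v$ be given by Lemma~\ref{lem:orders}~(iii). By~\eqref{eq:foc}, the vector $\tilde t=p^\epsilon\epsilon^{u-v}$ has projection $p^\epsilon$, and $\tilde t\asymp\epsilon^u$. For a small fixed $\eta>0$, let $t_i=q_{0,i}$ for $i\notin Z$ and $t_i=\eta\,\epsilon^{u_i}$ for $i\in Z$. Then $\|t-q_0\|\le\delta/4$ and $t\asymp\tilde t$. By Lemma~\ref{lem:cell}~(iii), $\Sc^*(t)\asymp\epsilon^v$. As $t_j=\eta\epsilon$, \eqref{eq:lower} follows.

\medskip\noindent\emph{Step 6: for $\beta\ge1$, $\Sc^*$ has no limit at $q_0$ if Condition~\ref{cond:least} fails.} Fix $j\in Z$ and let $b_j=\min_{p\in\Mc}p_j$. Let $t_j\to0$, the other coordinates of $t$ being fixed and positive. The terms of $D_\phi(\cdot\mid t)$ other than the $j$th are bounded on $\Mc$. Comparing $p=\Sc^*(t)$ with a minimizer of the $j$th coordinate therefore shows that
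\[
t_j^{1-\beta}(p_j^\beta-b_j^\beta)\quad(\beta>1)\qquad\text{or}\qquad(p_j-b_j)\log(1/t_j)\quad(\beta=1)
\]
is bounded from above. Thus $p_j\to b_j$. By a diagonal argument and normalization, there is a sequence $q\to q_0$ in $\Delta_+$ along which the $j$th coordinate of $\Sc^*(q)$ tends to $b_j$. A limit of $\Sc^*$ at $q_0$ would then minimize all coordinates in $Z$ simultaneously.

Since $\Mc$ is compact, there are two sequences tending to $q_0$ whose projections have different limits. This proves (ii) for $\beta>1$.

\medskip\noindent\emph{Step 7: the upper bound for $\beta>1$.} Let $p^0$ be as in Condition~\ref{cond:least}, let $t$ belong to a box and let $p=\Sc^*(t)$. We claim that $p_j/t_j\lesssim1$ whenever $p_j$ exceeds its minimum $b_j$ over $\Mc$. This is clear if $j\notin Z$. If $j\in Z$, some conformal term $\lambda g$ of $p-p^0$ has $g_j>0$. Since $p-\lambda g\in\Mc$, optimality gives
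\[
\sum_ig_i(p_i/t_i)^{\beta-1}\le0 .
\]
We have $g\ge0$ on $Z$, because $p\ge p^0$ there. The negative summands thus come from cells outside $Z$ and are bounded, which proves the claim.

In Lemma~\ref{lem:mono}, $p\ne p'$ implies $p_j'>b_j$. The claim therefore shows that $\Sc^*$ is Lipschitz in each coordinate on the box, which is (i).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:KL}]
If Condition~\ref{cond:least} fails, Step~6 above and Theorem~\ref{thm:reg}~(i) give $\gamma_1(q_0)=0$. The converse in (i) follows from (ii).

(ii) Let $p^0\in\Mc$ have support $T$. If $d\in L$ is nonnegative on $T^c$, then $p^0+\eta d\in\Mc$ for small $\eta>0$, and so $d\ge0$ on $Z$. Hence every $e\in\Ec_T$ is nonnegative on $Z$, and every $d\in L$ supported in $T$ vanishes on $Z$.

Let $(u,v,g,j)$ be admissible, with value $\ell$. Let $p^1\in\Mc$ have support $\{v=0\}$. Since $u-v\in W$ and $p^0\le p^1$ on $Z$,
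\[
\langle v,p^0\rangle=\langle v,p^0-p^1\rangle=\langle u,p^0-p^1\rangle\le0 .
\]
Thus $v=0$ on $T$. The $\Mc$-support $H=\{v\le\ell\}$ contains $T$ and $\supp(g)$. As $g_j\ne0$, the $j$th coordinate is not constant on $\Mc_H$, and as $j\in Z$, some $p\in\Mc_H$ has $p_j>p^0_j$. Write $p-p^0$ as a nonnegative combination of elements of $\Ec_T$ plus a vector of $L$ supported in $T$. One of the elements $e$ used has $e_j>0$, and it is supported in $H$. Therefore
\[
e_j\le\langle u,e\rangle=\langle v,e\rangle\le\ell\,e(T^c),
\]
which proves the inequality.

Now assume that $T^c\subset Z$. Take $e\in\Ec_T$ and $j\in Z$ with $e_j>0$. Let $\ell=e_j/e(T^c)$ and let $H$ be the $\Mc$-support $T\cup\supp(e)$. If $d\in L$ is supported in $H$, the restrictions of $e\pm\eta d$ belong to $K_T$ for small $\eta$. By extremality, $d-\lambda e$ is supported in $T$ for some $\lambda\in\R$, whence $d_j=\lambda e_j=\ell\,d(T^c)$. The vector $\1_{\{j\}}-\ell\,\1_{H\setminus T}$ is thus orthogonal to all such $d$, and so it coincides on $H$ with some $w\in W$.

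For large $R$, let $v=\ell\,\1_{H\setminus T}+R\,\1_{H^c}$ and $u=v+w$. These vectors satisfy~\eqref{eq:adm} and $u_j=1$. A conformal term of $e$ provides a circuit $g$ with $j\in\supp(g)\subset H$. Hence $\gamma_1(q_0)\le\ell$.

(iii) If $q_0$ is a vertex of $\Mc$, the elements of $\Ec_T$ are the directions of the edges leaving $q_0$. By (ii), the minimum of $\gamma_1$ over the vertices is $\gamma(\Mc)$.

Let now $q_0$ be feasible, so that $Z\subset T^c$. Take $e\in\Ec_T$ and $j\in Z$ with $e_j>0$, and let $H=T\cup\supp(e)$. The graph of the polytope $\Mc_H$ is connected, so one of its edges joins a vertex $p\in\Mc_T$ to a vertex $p'\notin\Mc_T$. By extremality, $p'$ is a positive multiple of $e$ on $T^c$. Consequently,
\[
\frac{e_j}{e(T^c)}=\frac{p_j'}{p'(T^c)}\ge\frac{p'_j}{\sum_{i:\,p_i=0}p'_i}\ge\gamma(\Mc),
\]
and (ii) gives $\gamma_1(q_0)\ge\gamma(\Mc)$.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:app}}
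\label{proofs:app}

We use Le Cam's two-point method. By the triangle inequality, the risks of any estimator at $q$ and $q'$ add up to at least $\pi\|\Sc^*(q)-\Sc^*(q')\|$, where $1-\pi$ is the total variation distance between the two laws of the sample. We have $\pi\ge1-n\|q-q'\|/2$ and $\pi\ge e^{-n\KL(q,q')}/2$ \citep[Lemma~2.6]{Tsy09}. Hence
\begin{equation}
\label{eq:LeCam}
R_n(\{q,q'\})\gtrsim\|\Sc^*(q)-\Sc^*(q')\|\qquad\text{if }\|q-q'\|\le1/n\text{ or }\KL(q,q')\lesssim1/n .
\end{equation}
Moreover, $\E_q|q_{n,j}-q_j|\le\sqrt{q_j/n}+m/n$ and $q_{n,j}\ge1/(n+m)$. Since $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{\max(x,x')}$, it follows that, uniformly in $q$,
\begin{equation}
\label{eq:emp}
\E_q\|q_n-q\|\lesssim n^{-1/2}\qquad\text{and}\qquad\E_q\|\sqrt{q_n}-\sqrt q\|\lesssim n^{-1/2}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}]
For $\beta\le1$, Lemma~\ref{lem:cell}~(ii) with small $h$ shows that $\Sc^*$ is nowhere locally constant. Let $\gamma=\gamma_\beta(q_0)$.

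The upper bound is trivial if $\gamma=0$. Otherwise, take $\delta$ such that Theorem~\ref{thm:reg}~(i) holds on $\Nc_{2\delta}(q_0)$. For $q\in\Nc_\delta(q_0)$, the probability that $q_n\notin\Nc_{2\delta}(q_0)$ is $O(n^{-1/2})$ by~\eqref{eq:emp} and Markov's inequality, and the loss is at most $2$. For $x,x'\in[0,1]$,
\[
|x^\gamma-(x')^\gamma|\le2\,|\sqrt x-\sqrt{x'}|^{\min(2\gamma,1)} .
\]
The upper bound now follows from~\eqref{eq:emp} and Jensen's inequality.

If $\gamma<1/2$, the lower bound follows from~\eqref{eq:LeCam} and Theorem~\ref{thm:reg}~(ii) with $\epsilon=1/n$. If $\gamma\ge1/2$, fix two points of $\Nc_\delta(q_0)$ with different projections, and cut the segment joining them into $\lceil\sqrt n\rceil$ equal pieces. The endpoints $q,q'$ of some piece satisfy $\|\Sc^*(q)-\Sc^*(q')\|\gtrsim n^{-1/2}$. The segment is a compact subset of $\Delta_+$, so $\KL(q,q')\lesssim1/n$ and~\eqref{eq:LeCam} applies.
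\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:global}]
The closure of $\Qc_\varepsilon$ is compact and consists of feasible vectors. Hence $\Qc_\varepsilon$ is covered by finitely many neighborhoods as in Theorem~\ref{thm:minimax} with feasible centers. The same estimator is used on all of them, so Proposition~\ref{prop:KL}~(iii) gives the upper bound. For the lower bound, note that $\Qc_\varepsilon$ contains $\Nc_\delta(p)$ for each vertex $p$ of $\Mc$ and small $\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:instance}]
All constants here depend only on $\Mc$. Let $t=q+\1/n$ and $h_j=(nt_j)^{-1/2}\le1$. Let $t^{(0)}=t$ and, for $j\ge1$, let $t^{(j)}$ be obtained from $t$ by multiplying $t_j$ by $1+h_j$. Two applications of $\log x\le x-1$ give
\[
\KL\bigl(q,\ t^{(j)}/\|t^{(j)}\|\bigr)\le\sum_i\frac{(q_i-t^{(j)}_i)^2}{t_i^{(j)}}\le\frac{m+3}{n}.
\]
Let $\omega=\max_{0\le j\le m}\|\Sc^*(t^{(j)})-\Sc^*(q)\|$, and let $q'$ be the normalization of a maximizing vector $t^{(j)}$. By~\eqref{eq:LeCam}, $R_n(\{q,q'\})\gtrsim\omega$. It thus suffices to show that $\E_q\|\Sc^*(q_n)-\Sc^*(t)\|\lesssim\omega$.

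By Lemma~\ref{lem:cell}~(ii), $h_jB_j(t)\lesssim\omega$ for all $j$. Let $\xi_j=\log\{(X_j+1)/(nt_j)\}$, so that $\Sc^*(q_n)=\Sc^*(te^\xi)$. Lemma~\ref{lem:cell}~(iii) gives $B_j(te^{z\xi})\le e^{C\|\xi\|}B_j(t)$ for $z\in[0,1]$. We integrate Lemma~\ref{lem:cell}~(i) along this path and use $|\xi_j|\le e^{|\xi_j|}|e^{\xi_j}-1|$. This yields
\[
\|\Sc^*(q_n)-\Sc^*(t)\|\lesssim e^{(C+1)\|\xi\|}\sum_jB_j(t)\,|e^{\xi_j}-1| .
\]
We have $\E_q(e^{\xi_j}-1)^2\le h_j^2$. In addition, for every integer $k\ge1$, the binomial variable $X_j$ satisfies
\[
\E_q\{X_j(X_j-1)\cdots(X_j-k+1)\}\le(nq_j)^k,\qquad \E_q\frac1{(X_j+1)\cdots(X_j+k)}\le\min\{1,(nq_j)^{-k}\}.
\]
Each positive or negative moment of $e^{\xi_j}=(X_j+1)/(nq_j+1)$ is therefore bounded uniformly in $n$ and $q$. By H\"older's inequality, the expected distance is at most a constant times $\sum_jh_jB_j(t)\lesssim\omega$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:general}]
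Assume (ii). Let $c=(1-\varepsilon)/(2m)$ and let $\mathcal T$ be the set of $t\in(0,1]^m$ such that $t\ge cp^0$ for some $p^0\in\Mc$. We claim that $p=\Sc^*(t)$ satisfies $p_j\lesssim\sqrt{t_j}$ on $\mathcal T$.

This is clear if $p_j\le2p_j^0$. Otherwise, some conformal term $\lambda g$ of $p-p^0$ has $\lambda g_j\ge p_j/(2m)$, and optimality gives $\langle g,\phi'(p/t)\rangle\le0$. If $g_i<0$, then $p_i/t_i\le1/c$. If $g_i>0$, then $p_i/t_i\ge\lambda g_i\ge c'p_j$ for a constant $c'\le1/2$. Hence
\[
g_j\,\phi'(p_j/t_j)\le\phi'(1/c)-\phi'(c'p_j).
\]
Since $-\phi'(c'p_j)\ge-\phi'(1/2)>0$, there is a constant $\rho$ such that $\phi'(p_j/t_j)\le-\rho\,\phi'(c'p_j)$. By (ii), $p_j/t_j\le K/(c'p_j)$, which proves the claim.

Two elements $t,t'$ of $\mathcal T$ can be joined to their componentwise maximum, within $\mathcal T$, by increasing one coordinate at a time. Lemma~\ref{lem:mono} and the claim then give $\|\Sc^*(t)-\Sc^*(t')\|\lesssim\|\sqrt t-\sqrt{t'}\|$. By Carath\'eodory's theorem, each $q\in\Qc_\varepsilon$ satisfies $q\ge2cp^0$ for some vertex $p^0$. The nonzero coordinates of the vertices are bounded away from zero, so $q_n\in\mathcal T$ with probability $1-O(n^{-1/2})$, uniformly in $q\in\Qc_\varepsilon$. Statement (i) follows from~\eqref{eq:emp}.

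Conversely, assume (i) and fix $\rho>0$. Let $\Mc$ consist of the probability vectors $(\lambda,\rho\lambda,1-(1+\rho)\lambda)$. For $\tau\in(0,1/4]$, let $q^\tau=(\tau,1/4,3/4-\tau)\in\Qc_{1/2}$. The derivative in $\lambda$ of the divergence relative to $q^\tau$ is
\begin{equation}
\label{eq:deriv}
\phi'(\lambda/\tau)+\rho\,\phi'(4\rho\lambda)-(1+\rho)\,\phi'\Bigl(\frac{1-(1+\rho)\lambda}{3/4-\tau}\Bigr).
\end{equation}
For fixed $\lambda$, it tends to $\infty$ as $\tau\to0$, so the minimizer $\lambda(\tau)$ tends to $0$. Apply~\eqref{eq:LeCam} to $q^{1/(2n)}$ and $q^\tau$, and let $\tau\to0$. This gives $\lambda(1/(2n))\le A/\sqrt n$ for a constant $A$ and all large $n$.

Thus~\eqref{eq:deriv} is nonnegative at $\tau=1/(2n)$ and $\lambda=A/\sqrt n$. The last argument of $\phi'$ then exceeds $1$ for large $n$, so that
\[
\phi'(2A\sqrt n)\ge-\rho\,\phi'(4\rho A/\sqrt n).
\]
For large $x$, take $n=\lceil(4\rho Ax)^2\rceil$. By monotonicity of $\phi'$, we obtain $\phi'(16\rho A^2x)\ge-\rho\,\phi'(1/x)$. Since $\phi'$ is unbounded, enlarging the constant covers the remaining $x\ge1$.

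Finally, if $\phi'(x)=\log x+1-1/x$, equating~\eqref{eq:deriv} to zero gives $1/\lambda(\tau)\lesssim\log(1/\tau)$ as $\tau\to0$. This justifies the remark that follows the proposition.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Frechet}]
(i) Form a directed multigraph on the $\kappa$ components of $T$. Each cell outside $T$ is an arc, possibly a loop, from the component of its row to the component of its column. On a connected bipartite graph, a real array with prescribed row and column sums exists if and only if the two totals agree. Hence $K_T$ is the cone of nonnegative circulations of this multigraph. Its extreme rays are generated by the indicators of the simple directed cycles, which have at most $\kappa$ arcs. Since $Z\subset T^c$, Proposition~\ref{prop:KL}~(ii) gives $\gamma_1(q_0)\ge1/\kappa$. This settles the case $\kappa=1$.

Let $\kappa\ge2$. For a set $D$ of arcs, $T\cup D$ is an $\Mc$-support if and only if every arc of $D$ lies on a directed cycle within $D$. By maximality of $T$, the arcs in $\supp(q_0)$ contain no directed cycle. We can thus number the components so that each of these arcs goes from some $k$ to some $l>k$.

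For a cell whose row is in component $k$ and whose column is in component $l$, let $w=(l-k)/\kappa$. This defines an element of $W$. Let $v=0$ on $T$, let $v=\max(l-k,1)/\kappa$ elsewhere, and let $u=v-w$. Then $u\ge0$, $u$ vanishes on $\supp(q_0)$, and $u_j=1$ for any arc $j$ from $\kappa$ to $1$.

For $\ell<1/\kappa$, the set $\{v\le\ell\}$ equals $T$. For $\ell\ge1/\kappa$, it contains a cycle $1\to2\to\dots\to\kappa\to1$ through $j$. Its arcs then form a strongly connected graph, so it is an $\Mc$-support. Thus $v\in\Vc$. The same cycle extends to an element of $L$ supported in $\{v\le1/\kappa\}$, and one of its conformal terms gives a circuit $g$ with $g_j\ne0$. The quadruple $(u,v,g,j)$ is admissible with value $1/\kappa$.

(ii) With uniform margins, a component of an $\Mc$-support having $r'$ rows and $s'$ columns satisfies $r'/r=s'/s$. So $r'$ is a multiple of $r/\gcd(r,s)$, and $\kappa\le\gcd(r,s)$. A block-diagonal array attains this bound. We conclude by (i), Proposition~\ref{prop:KL}~(iii) and Corollary~\ref{cor:global}.

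(iii) There is a cell $j=(k,l)$ with $\mu_k+\nu_l<1$. Define $p^0\in\Mc$ by $p^0_{kl}=0$ and, for $k'\ne k$ and $l'\ne l$,
\[
p^0_{kl'}=\frac{\mu_k\nu_{l'}}{1-\nu_l},\qquad p^0_{k'l}=\frac{\mu_{k'}\nu_l}{1-\mu_k},\qquad p^0_{k'l'}=\frac{(1-\mu_k-\nu_l)\,\mu_{k'}\nu_{l'}}{(1-\mu_k)(1-\nu_l)} .
\]
Let $y^0\in W$ be a positive multiple of the sum of the indicators of the complements of row $k$ and of column $l$. Choose the multiple so that $q_0=p^0(y^0)^{1/a}$ belongs to $\Delta$. The vectors $p^0$, $y^0$ and $q_0$ vanish exactly at $j$. Every primal-dual pair then has $N\subset\{j\}$, which excludes case (a) of Definition~\ref{def:sub}. Case (b) holds with $H=\supp(p^0)$ and any circuit through $j$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:binary}]
The direction of an edge of $\Mc^{(d)}$ is a circuit, and $L$ is the kernel of a zero-one matrix with $d+1$ rows. By Cramer's rule, a circuit has at most $d+2$ nonzero components, and they are proportional to nonzero minors of order at most $d+1$. Hadamard's inequality and~\eqref{eq:edge} give $1/\gamma_d\le(d+2)(d+1)^{(d+1)/2}$.

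For the other direction, let $q_0\in\Mc^{(d)}$ be uniform on the set $T$ of the two constant binary vectors. The map $x\mapsto(x_1-x_d,\dots,x_{d-1}-x_d)$ identifies the other cells with the vectors $\pm b$, where $b\in\{0,1\}^{d-1}\setminus\{0\}$. It identifies $K_T$ with the cone of nonnegative linear relations between these vectors. Such a relation generates an extreme ray if, up to scaling, it is the only linear relation on its support.

The $d-1$ unit vectors together with the opposite of their sum give such a relation with $d$ equal weights. By Proposition~\ref{prop:KL}, $\gamma_d\le1/d$.

\cite{AloVu97} proved that the largest possible absolute value of an entry of the inverse of an invertible zero-one matrix of order $k$ is $k^{(1/2+o(1))k}$. Take an extremal matrix of order $d-1$, with columns $b_1,\dots,b_{d-1}$. Let $z$ be a column of its inverse containing the extremal entry. Then $b_0=\sum_iz_ib_i$ is a unit vector. Give the weight $|z_i|$ to $\operatorname{sign}(z_i)b_i$ for each $z_i\ne0$, and the weight $1$ to $-b_0$. For large $d$, these vectors are distinct, since $b_1,\dots,b_{d-1}$ are linearly independent and $\max_i|z_i|>1$. The weights form the only relation between them, up to scaling. Proposition~\ref{prop:KL} then gives $1/\gamma_d\ge\max_i|z_i|=d^{(1/2+o(1))d}$.
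\end{proof}

\end{document}
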